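# SHARP REPLICATION THRESHOLDS FOR DECONVOLUTION WHEN THE ERROR HAS AN ATOM

Claude

*Autonomous unpublished manuscript*

*Abstract:* A latent variable is measured $k\ge 2$ times with i.i.d. additive errors. The error law has an atom of mass at least $p$ and is otherwise arbitrary. We determine how many replicates are needed in the worst case. If the error law is known, identifiability holds for all such laws exactly when $2kp\ge1$. The worst minimax $L_2$-risk over a Sobolev class has the error-free rate exactly when $2kp>1$, and the effective sample size is then asymptotically of order $n\{1-1/(2kp)\}^{\Theta(1/p)}$. If the error law is unknown, the threshold doubles: identifiability up to translation holds for all such laws exactly when $kp\ge1$. For $k\ge3$, $kp>1$, and errors with a bounded fractional moment, the error-free rate is again attained, up to translation. The upper bounds extend, with an additional bias term, to errors that put mass $p$ on a short interval.

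*Key words and phrases:* Characteristic function, deconvolution, identifiability, Kotlarski's lemma, minimax risk, partial contamination, repeated measurements.

## 1. Model and Assumptions

Deconvolution aims to recover the distribution of a variable that is seen only through additive noise. We study the version in which each of $n$ units is measured $k$ times,

$$Y_{j,l}=X_j+\varepsilon_{j,l},\qquad j=1,\dots,n,\quad l=1,\dots,k. \tag{1.1}$$

All variables on the right are independent. The $X_j$ have law $\nu$, characteristic function $\varphi_X$ and, when densities are estimated, density $f_X$. The errors have law $\mu$ and characteristic function $\varphi$. We write $g^{ft}(t)=\int e^{itx}g(x)dx$, and $\|\cdot\|$ for the norm of $L_2(\mathbb R)$.

For $k=1$, the classical theory of Carroll and Hall (1988) and Fan (1991) requires $\varphi$ to have no zeros. Isolated zeros can slow down the rates; see Hall and Meister (2007) and Belomestny and Goldenshluger (2021). An interval of zeros destroys identifiability; see Devroye (1989).

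Meister and Neumann (2010) found that replicates can remove both obstacles. Call $\tau=(\tau_1,\dots,\tau_k)$ a *splitting* of $t$ if its entries sum to $t$. For every splitting,

$$\mathbb E\exp\Big(i\sum_{l=1}^k\tau_lY_{1,l}\Big)=\varphi_X(t)\,\Pi(\tau),\qquad \Pi(\tau):=\prod_{l=1}^k\varphi(\tau_l). \tag{1.2}$$

Hence $\varphi_X(t)$ can be estimated whenever

$$\rho_k(t):=\sup_{\tau_1+\dots+\tau_k=t}|\Pi(\tau)|$$

is positive. Meister and Neumann assume that $\rho_2(t)\ge C(1+|t|)^{-\alpha}$ and give examples where this holds. They also introduce $\rho_k$ for larger $k$, without analysing it.

That assumption concerns one fully specified characteristic function. Someone who must choose $k$ when planning a study may know only that the instrument gives an accurate reading with probability $p$. We ask how many replicates are then enough, whatever the other readings look like. For $0<p\le1$ and $h\ge0$, let

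$$\mathcal E(p,h):=\{\mu:\ \mu([x-h,x+h])\ge p\ \text{ for some }x\in\mathbb R\},\qquad \mathcal E(p):=\mathcal E(p,0).$$

Three examples are as follows.

(a) *Partial contamination.* The law $p\delta_0+(1-p)\mu_1$ belongs to $\mathcal E(p)$ for every $\mu_1$. This includes lattice errors such as miscounts.

(b) *Gross errors.* If the error is at most $h$ in modulus with probability $p$, and arbitrary otherwise, then $\mu\in\mathcal E(p,h)$. Such a law may have a density.

(c) *The discrete Fejér law.* For $a>0$, consider the density

$$F_a(x)=\frac{\sin^2(\pi ax)}{a\pi^2x^2},\qquad F_a^{ft}(t)=\Big(1-\frac{|t|}{2\pi a}\Big)_+ .$$

Let $\mu_p$ put mass $F_p(z)$ on each integer $z$. By Poisson summation, it is a probability measure with characteristic function $\sum_mF_p^{ft}(t-2\pi m)$. It belongs to $\mathcal E(p)$ since $F_p(0)=p$.

Partial contamination without replicates goes back to Hesse (1995). The error-free rate is attainable if $\inf|\varphi|>0$, which holds automatically when $p>1/2$; see Lepski and Willer (2017, Section 1.3).

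Replicates have mostly been studied as a way to deal with an unknown error law. Kotlarski (1967), Li and Vuong (1998), Delaigle, Hall and Meister (2008), and Comte and Kappus (2015) assume non-vanishing characteristic functions. Neumann (2007) and Evdokimov and White (2012) admit certain sets of zeros. Capitao-Miniconi, Gassiat and Lehéricy (2024) place no restriction on the zeros, but require $X$ to have light tails and obtain logarithmic rates in that generality. We know of no earlier result that gives the required number of replicates in terms of the concentration of the error.

The table summarizes our results for $k\ge2$. With an unknown error law, everything is understood up to translation.

| | $\mu$ known | $\mu$ unknown |
|---|---|---|
| Identifiability for all $\mu\in\mathcal E(p)$ and all $\nu$ | if and only if $2kp\ge1$ | if and only if $kp\ge1$ |
| Error-free $L_2$-rate over Sobolev classes, uniformly in $\mu$ | if and only if $2kp>1$ | if $kp>1$ and $k\ge3$, under a moment bound |

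Thus an instrument that is right one time in ten needs five replicates for identification if its error law is known, and ten if it is not. These are worst-case numbers, and particular laws need fewer. For instance, if $\mu_1$ in (a) has no atoms, a tie between two replicates reveals $X_j$.

The idea behind the thresholds is the following. Either every frequency is easy to split, or there are points $s_0,\dots,s_{k-1}$ with two properties: $\varphi$ almost vanishes at their differences, and yet each difference can be reached with $k-1$ replicates. These replicates then allow us to work as if the error law were

$$\mu^*(dx)=\frac1k\Big|\sum_{j=0}^{k-1}e^{is_jx}\Big|^2\mu(dx). \tag{1.3}$$

This measure has total mass close to one, while an atom at zero has been multiplied by $k$. The classical condition $p>1/2$ thereby becomes $kp>1/2$.

The positivity argument involved is a version of the packing bound for Turán's extremal problem in Kolountzakis and Révész (2006). The extremal role of triangular functions in that problem goes back to Stechkin (1972). The sumset inequality of Kneser (1956) suggests that order $1/p$ summands should suffice, although we do not use it.

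## 2. Frequency Splitting and Identifiability

Our basic result bounds $\rho_k$ from below without any assumption on $\varphi$. When $h=0$ we allow $T=\infty$ and put $Th=0$.

**Theorem 2.1.** *Let $k\ge1$, $\mu\in\mathcal E(p,h)$, $T>0$, $Th\le\pi/2$, and $0<\eta\le1$. Suppose that*

$$2kp\cos^2(Th)\ge1+\eta .$$

*Then there is a set $D\subset[-T,T]$ of at most $2k-1$ real numbers such that every real $t$ with $|t|\le T$ has a splitting with $\tau_1,\dots,\tau_{k-1}\in D$, $|\tau_k|\le2T$, and*

$$|\Pi(\tau)|\ge(\eta/16)^k .$$

Only the constant 16 can be improved. Indeed, for $p\le1/2$ the characteristic function of $\mu_p$ is $\{1-\operatorname{dist}(t,2\pi\mathbb Z)/(2\pi p)\}_+$. The inequality of arithmetic and geometric means then gives

$$\rho_k(\pi)=\Big(1-\frac1{2kp}\Big)_+^k,$$

which is at most $\eta^k$ when $2kp=1+\eta$.

Since only one entry of the splitting can be large, an additional smooth error component is paid for only once.

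**Corollary 2.1.** *Let $\mu=\mu'*\mu''$, where $\mu'\in\mathcal E(p)$, $2kp>1$, and the characteristic function of $\mu''$ has modulus at least $c(1+|t|)^{-\alpha}$ for some $c>0$, $\alpha\ge0$. Then $\rho_k(t)\ge c'(1+|t|)^{-\alpha}$ for some $c'>0$.*

In particular, the condition of Meister and Neumann (2010) holds for all such errors with $p>1/4$.

For identifiability, the boundary case is on the favourable side. For $\beta,L>0$, let $\mathcal S(\beta,L)$ be the class of densities with $\int(1+|t|)^{2\beta}|f^{ft}(t)|^2dt\le L$.

**Theorem 2.2.** *Let $k\ge1$.*

(i) *If $2kp\ge1$ and $\mu\in\mathcal E(p)$, then $\mu$ and the law of $(Y_{1,1},\dots,Y_{1,k})$ determine $\nu$.*

(ii) *If $2kp<1$, there are $\mu\in\mathcal E(p)$ and two different densities in $\mathcal S(\beta,L)$ that give the same law of the data.*

**Remark 1.** The failure in (ii) is not confined to discrete errors. For any $h>0$, convolve that $\mu$ with a density on $[-h,h]$. The result is an absolutely continuous law in $\mathcal E(p,h)$ under which the same two densities are indistinguishable.

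## 3. Density Estimation

In this section $\mu$ is known. Let $\widehat\Phi(\tau)=n^{-1}\sum_j\exp(i\sum_l\tau_lY_{j,l})$. Given splittings $\tau(t)$, the estimator of Meister and Neumann with the sinc kernel is

$$\widehat f(x)=\operatorname{Re}\frac1{2\pi}\int_{-T}^Te^{-itx}\,\frac{\widehat\Phi\{\tau(t)\}}{\Pi\{\tau(t)\}}\,dt. \tag{3.1}$$

By Theorem 2.1, $\tau(t)$ can be selected from finitely many candidates. If $|\Pi\{\tau(t)\}|\ge\rho$ for $|t|\le T$, Plancherel's identity gives

$$\sup_{f_X\in\mathcal S(\beta,L)}\mathbb E\|\widehat f-f_X\|^2\le\frac{T}{\pi n\rho^2}+\frac L{2\pi}T^{-2\beta}. \tag{3.2}$$

When $k$ is much larger than $1/p$, we first divide the replicates into blocks and keep one order statistic from each block. The reduced data again follow (1.1), with fewer replicates and a more concentrated error.

**Lemma 3.1.** *If $\mu\in\mathcal E(p,h)$ and $1\le b\le p^{-2}$, then some order statistic of a sample of size $b$ from $\mu$ has its law in $\mathcal E(p\sqrt b/6,h)$.*

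Put

$$R_n(k,p,h)=\sup_{\mu\in\mathcal E(p,h)}\ \inf_{\widehat f}\ \sup_{f_X\in\mathcal S(\beta,L)}\mathbb E\|\widehat f-f_X\|^2,\qquad r=\frac{2\beta}{2\beta+1},\qquad\theta=1-\frac1{2kp}.$$

The minimax rate for error-free data is $n^{-r}$.

**Theorem 3.1.** *There are an absolute constant $C_0$ and a constant $C=C(\beta,L)$ such that, whenever $2kp>1$, $h\ge0$ and $n\ge1$,*

$$R_n(k,p,h)\le C\Big\{\big(n\,\theta^{C_0/p}\big)^{-r}+(h^2/\theta)^{\beta}\Big\}.$$

## 4. Unknown Error Distribution

If $\mu$ is unknown, a constant can be moved from the errors to $X$. The next theorem says when this is the only ambiguity. Part (i) makes no assumption on $\nu$ or on the competing pair.

**Theorem 4.1.** *Let $k\ge2$.*

(i) *Let $kp\ge1$ and $\mu\in\mathcal E(p)$. If $(\tilde\nu,\tilde\mu)$ gives the same law of the data as $(\nu,\mu)$, then $\tilde\mu=\mu*\delta_c$ and $\tilde\nu=\nu*\delta_{-c}$ for some $c\in\mathbb R$.*

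(ii) *If $kp<1$, there are two pairs in $\mathcal S(\beta,L)\times\mathcal E(p)$ that give the same law of the data, although their densities are not translates of each other.*

On the hyperplane $\sum_l\tau_l=0$, the factor $\varphi_X$ disappears from (1.2). Recovering $\mu$ from $\Pi$ on this hyperplane is known as the $k$-deck problem. Gaps in the spectrum can make the solution non-unique; see Jaming and Kolountzakis (2003). Our example for (ii) uses the same mechanism. Above the threshold, however, the inversion is Lipschitz continuous, with a constant that does not grow with the range of frequencies.

**Theorem 4.2.** *Let $k\ge3$ and $kp>1$. There are $c_1\in(0,1/2]$ and $C_1<\infty$, depending only on $k$ and $p$, with the following property. Let $\mu\in\mathcal E(p,h)$, $0<T<\infty$, $Th\le c_1$, and $\zeta>0$. Let $\tilde\varphi$ be any characteristic function such that*

$$\Big|\prod_{l=1}^k\tilde\varphi(\tau_l)-\prod_{l=1}^k\varphi(\tau_l)\Big|\le\zeta\quad\text{for all }\tau\in[-4T,4T]^k\text{ with }\sum_l\tau_l=0. \tag{4.1}$$

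*Then $\sup_{|t|\le T}|\tilde\varphi(t)-e^{ict}\varphi(t)|\le C_1\zeta$ for some $c\in\mathbb R$.*

This leads to a plug-in estimator. Take $T=\min\{n^{1/(2\beta+1)},c_1/(2h)\}$. Among the countably many finitely supported laws with rational points and masses, choose one whose characteristic function $\widehat\varphi$ minimizes

$$\sup\Big\{|\widehat\Phi(\tau)-\widehat\Pi(\tau)|:\ \tau\in[-8T,8T]^k,\ \sum_l\tau_l=0\Big\},\qquad\widehat\Pi(\tau)=\prod_l\widehat\varphi(\tau_l),$$

to within $1/n$. For $|t|\le T$, choose measurably a splitting $\widehat\tau\in[-2T,2T]^k$ of $t$ with $|\widehat\Pi(\widehat\tau)|>32^{-k}/2$, using only $\widehat\varphi$. Put $\widehat\varphi_X(t)=\widehat\Phi(\widehat\tau)/\widehat\Pi(\widehat\tau)$, or $\widehat\varphi_X(t)=0$ if there is no such splitting. Finally, let

$$\tilde f(x)=\operatorname{Re}\frac1{2\pi}\int_{-T}^Te^{-itx}\widehat\varphi_X(t)dt .$$

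**Theorem 4.3.** *Let $k\ge3$, $kp>1$, $0<\kappa\le1$, and $M<\infty$. There is $C=C(k,p,\beta,L,\kappa,M)$ such that*

$$\mathbb E\inf_{c\in\mathbb R}\|\tilde f-f_X(\cdot+c)\|^2\le C\,(n^{-r}+h^{2\beta})$$

*for all $n\ge2$, $h\ge0$, $f_X\in\mathcal S(\beta,L)$, and $\mu\in\mathcal E(p,h)$ with $\int|x|^\kappa\mu(dx)\le M$.*

No symmetry of $\mu$, lower bound on $|\varphi|$ or $|\varphi_X|$, or tail condition on $X$ is needed. The error laws constructed for Theorem 4.1(ii) have moments of every order below one. Hence, for $\kappa<1$ and large $M$, no estimator is uniformly consistent if $kp<1$. We do not determine the rates for $kp=1$ or for $k=2$, and we do not address the computation of $\widehat\varphi$.

## 5. Lower Risk Bounds

We return to known errors. Under $\mu_p$, the fractional part of $X$ is observed exactly, and the difficulty lies in the parity of its integer part. The next lemma bounds the information about that parity. Let $\sigma(u)=\sinh(u)/u$ and, for $e\in\{0,1\}$, $v\in[0,1)$, and $y\in\mathbb Z^k$,

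$$S_e(v,y)=\sum_{z\in\mathbb Z}(-1)^{ez}F_a(z+v)\prod_{l=1}^kF_p(y_l-z).$$

**Lemma 5.1.** *For all $a,u>0$, $0<p\le1$, and $v\in[0,1)$,*

$$\sum_{y\in\mathbb Z^k}|S_1(v,y)|\le\frac{\sigma(2au)\,\sigma(2pu)^k}{\sinh u}.$$

**Theorem 5.1.** *Let $k\ge2$.*

(i) *If $2kp<1$, then $\inf_nR_n(k,p,0)>0$.*

(ii) *If $2kp=1$, then $n^rR_n(k,p,0)\to\infty$.*

(iii) *There are an absolute constant $c_0>0$ and $c=c(\beta,L)>0$ such that, whenever $2kp>1$,*

$$\liminf_{n\to\infty}\big(n\,\theta^{c_0/p}\big)^rR_n(k,p,0)\ge c .$$

(iv) *If $p<1$, then $R_n(k,p,h)\ge c'h^{2\beta}$ for all $n$ and $0\le h\le1$, where $c'=c'(k,p,\beta,L)>0$.*

For fixed $k\ge2$ and $1/(2k)<p<1$, Theorems 3.1 and 5.1 give $R_n(k,p,h)\asymp n^{-r}+h^{2\beta}$ for $0\le h\le1$.

For $h=0$ they also determine the dependence on $k$ and $p$, up to the absolute constant in the exponent. If $kp\ge1$, then $\log(1/\theta)\asymp1/(kp)$, so the effective sample size is of order $n\exp[-\Theta\{1/(kp^2)\}]$. Order $1/p$ replicates therefore restore the error-free rate, while order $1/p^2$ are necessary and sufficient to keep its constant bounded as $p\to0$.

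The densities used for (i) have unbounded support. Requiring bounded support does not restore a polynomial rate.

**Theorem 5.2.** *Let $2kp<1$, and let $L$ be so large that $\mathcal S(\beta,L/4)$ contains an even $C^\infty$ density supported in $[-1,1]$. Define $R_n^*$ as $R_n(k,p,0)$, with $f_X$ restricted to densities supported in $[-1,1]$. Then $n^\xi R_n^*\to\infty$ for every $\xi>0$.*

## 6. Proofs

One inequality is used repeatedly. Suppose that $\mu([x-h,x+h])\ge p$, that $\lambda_1,\dots,\lambda_N\in[\lambda-T,\lambda+T]$, and that $Th\le\pi/2$. Then

$$\sum_{j,l=1}^N|\varphi(\lambda_j-\lambda_l)|\ \ge\ \mathbb E\Big|\sum_{j=1}^Ne^{i(\lambda_j-\lambda)(\varepsilon-x)}\Big|^2\ \ge\ N^2p\cos^2(Th), \tag{6.1}$$

because each summand has real part at least $\cos(Th)$ when $|\varepsilon-x|\le h$.

**Proof of Theorem 2.1.** By symmetry, we may take $t\ge0$. Put $\delta=\eta/2$ and $s_0=0$. Given $s_0,\dots,s_m$ with $m\le k-2$, let

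$$V_m(s)=\sum_{j=0}^m|\varphi(s-s_j)|.$$

If $V_m(s)=\delta$ for some $s\in[0,T]$, take such a point as $s_{m+1}$. Otherwise stop. In that case $V_m>\delta$ on $[0,T]$, since $V_m$ is continuous and $V_m(0)\ge1$.

For each constructed point with $j\ge1$, we have $\sum_{l<j}|\varphi(s_j-s_l)|=\delta$. So there is an index $j'<j$, the parent of $j$, with

$$|\varphi(s_j-s_{j'})|\ge\delta\,2^{-(j-j')}.$$

The parent relation defines a tree. Let $D$ consist of zero and the numbers $\pm(s_j-s_{j'})$. The path between two vertices has at most $k-1$ edges. It consists of two paths to a common ancestor, so the index gaps along it sum to at most $2(k-1)$. Padding with zeros, we can therefore write every difference as

$$s_j-s_l=\tau_1+\dots+\tau_{k-1},\qquad\tau_m\in D,\qquad\prod_{m=1}^{k-1}|\varphi(\tau_m)|\ge(\delta/4)^{k-1}. \tag{6.2}$$

For $t\in[0,T]$, put $\gamma(t)=\max_{j,l}|\varphi(t-s_j+s_l)|$. We claim that $\gamma(t)\ge\eta/k^2$.

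If the construction stopped early, then $k\ge2$ and $V_m(t)>\delta$. Hence $\gamma(t)\ge\delta/k\ge\eta/k^2$. Otherwise, apply (6.1) to the $2k$ points $s_j$ and $t+s_j$, which lie in $[0,2T]$. This gives

$$2k(1+\eta)\le4k^2p\cos^2(Th)\le2\{k+2(k-1)\delta\}+2k^2\gamma(t),$$

and the claim follows from $\delta=\eta/2$.

Take $j,l$ attaining $\gamma(t)$, and complete (6.2) by $\tau_k=t-s_j+s_l$. Then $|\tau_k|\le2T$ and

$$|\Pi(\tau)|\ge\frac{\eta^k}{k^28^{k-1}}\ge\Big(\frac\eta{16}\Big)^k. \qquad\square$$

**Proof of Corollary 2.1.** Apply Theorem 2.1 to $\mu'$, with $T=\infty$ and $\eta=\min(1,2kp-1)$. The first $k-1$ frequencies lie in a fixed finite set, and $\tau_k=t+O(1)$. The factors contributed by $\mu''$ therefore have a product of modulus at least a constant times $(1+|t|)^{-\alpha}$. $\square$

**Proof of Theorem 2.2.** (i) We may assume that the atom is at zero. By (1.2) and continuity, it suffices to show that $\{\rho_k>0\}$ is dense. Suppose instead that $\rho_k=0$ on an open interval $J\subset(0,T)$, with $T<\infty$.

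Run the preceding construction with an arbitrary $\delta\in(0,1)$. It cannot stop early, since (6.2) would then give $\rho_k>0$ on $[0,T]$. So it yields $k$ points in $[0,T]$ with $|\varphi(s_j-s_l)|\le\delta$ for $j\ne l$. By (6.2), also $\varphi(t+s_j-s_l)=0$ for all $j,l$ and all $t\in J$. Letting $\delta\to0$ along a subsequence for which the points converge, we obtain

$$\varphi(s_j-s_l)=0\quad(j\ne l),\qquad\varphi(t+s_j-s_l)=0\quad(t\in J,\ \text{all }j,l).$$

The measure $\mu^*$ in (1.3) has Fourier transform $\varphi^*(t)=k^{-1}\sum_{j,l}\varphi(t+s_j-s_l)$. It is thus a probability measure with $\mu^*(\{0\})\ge kp\ge1/2$ and $\varphi^*=0$ on $J$. For $t\in J$,

$$0=\operatorname{Re}\varphi^*(t)\ge\int_{x\ne0}(1+\cos tx)\,\mu^*(dx).$$

Since $\int_J(1+\cos tx)dt>0$ for every $x$, it follows that $\mu^*=\delta_0$. This contradicts $\varphi^*=0$ on $J$.

(ii) Take $\mu_p$, $a=1/2-kp$, and $f_\pm(x)=F_a(x)(1\pm\cos\pi x)$. These are densities because $F_a^{ft}(\pi)=0$. If $\Pi(\tau)\ne0$, then $\sum_l\tau_l$ is at distance less than $2\pi kp$ from $2\pi\mathbb Z$. Hence

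$$\rho_k(t)=0\qquad\text{whenever }\big||t|-\pi\big|\le2\pi a. \tag{6.3}$$

The transforms of $f_+$ and $f_-$ agree at all other $t$, so the laws of the data agree by (1.2). Multiplying $X$ and the errors by a large constant puts both densities into $\mathcal S(\beta,L)$. $\square$

**Proof of Lemma 3.1.** Represent the sample as the quantile transform of independent uniform variables $U_1,\dots,U_b$. The quantile function maps some interval $I$ of length $p$ into $[x-h,x+h]$.

Given $U_1=u$, the rank of $U_1$ is distributed as $1+\mathrm{Bin}(b-1,u)$. By Chebyshev's inequality, it lies within $\sqrt b$ of $1+(b-1)u$ with probability at least $3/4$. Let $V$ be the set of ranks within $\sqrt b$ of the interval $1+(b-1)I$. Then $|V|\le bp+2\sqrt b+1\le4\sqrt b$, and

$$\sum_{v\in V}P(U_{(v)}\in I)=b\,P(U_1\in I,\ \text{rank of }U_1\in V)\ge\frac{3bp}4 .$$

One of the summands is at least $3p\sqrt b/16\ge p\sqrt b/6$. $\square$

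**Proof of Theorem 3.1.** Let $T_0=\sqrt\theta/(2h)$, so that $\cos^2(T_0h)\ge1-\theta/4\ge3/4$. Suppose that the data, or the reduced data, admit splittings with $|\Pi|\ge\rho$ on $[-T_0,T_0]$. Taking $T=\min\{(n\rho^2)^{1/(2\beta+1)},T_0\}$ in (3.2) bounds the risk by

$$C\{(n\rho^2)^{-r}+(h^2/\theta)^\beta\}.$$

It remains to achieve $\rho^2\ge c\,\theta^{C_0/p}$ with absolute constants.

First let $kp\le1$, so that $\theta\le1/2$. We have $2kp(1-\theta/4)=1+\frac34(2kp-1)\ge1+\theta/2$. Theorem 2.1 with $\eta=\theta/2$ gives $\rho=(\theta/32)^k\ge\theta^{6/p}$.

Now let $kp>1$. If $kp<12$, put $b=1$ and $q=p$. If $kp\ge12$, put

$$b=\big\lfloor\min\{(kp/12)^2,\,p^{-2}\}\big\rfloor,\qquad q=p\sqrt b/6 .$$

In both cases, let $m=\lceil1/q\rceil\le2/q$. Then $mb\le k$ and

$$\frac1q\le9+\frac{102}{kp^2}\le9+\frac{204}p\log\frac1\theta ,$$

where we used $\log(1/\theta)\ge1/(2kp)$.

Form $m$ disjoint blocks of $b$ replicates. They yield $m$ replicates with error law in $\mathcal E(q,h)$, directly in the first case and by Lemma 3.1 in the second. Since $2mq\cos^2(T_0h)\ge3/2$, Theorem 2.1 applies with $\eta=1/2$. It gives $\rho=32^{-m}\ge2^{-10/q}$, which has the required form. $\square$

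**Proof of Theorem 4.1.** (i) We may assume that $\mu(\{0\})\ge p$. The splitting $(s,-s,0,\dots,0)$ in (1.2) shows that $|\tilde\varphi|=|\varphi|$. On $A=\{\varphi\ne0\}$, the function $\chi=\tilde\varphi/\varphi$ is therefore continuous and has modulus one.

Choose $d>0$ such that $\varphi_X\varphi$ has no zero in $(-d,d)$. If $\tau_1,\dots,\tau_k\in A$ have sum $u\in(-d,d)$, then (1.2) gives

$$\prod_l\chi(\tau_l)=\frac{\varphi_X(u)}{\tilde\varphi_X(u)}=\chi(u).$$

In particular, $\chi$ is a continuous local character, so $\chi(u)=e^{icu}$ on $(-d,d)$. After translating $(\tilde\nu,\tilde\mu)$, we may take $c=0$.

Let $B=\{s\in A:\chi(s)=1\}$. This set is symmetric and contains zero. The last display implies:

$(*)$ If $s\in A$ is at distance less than $d$ from a sum of at most $k-1$ elements of $B$, then $s\in B$.

Suppose that $B\ne A$. Put $U=\{s:\operatorname{dist}(s,B)<d/k\}$ and $s_0=0$. We construct $s_1,\dots,s_{k-1}$ with

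$$\min_{l<j}\operatorname{dist}(s_j-s_l,B)=d/k. \tag{6.4}$$

Assume that $s_0,\dots,s_m$ are given, with $m\le k-2$. Every point of the open set $G=\bigcup_{j\le m}(s_j+U)$ is at distance less than $d$ from a sum of at most $k-1$ elements of $B$. By $(*)$, $G$ does not meet $A\setminus B$. So $G$ has a boundary point, and this point serves as $s_{m+1}$.

Join each $j\ge1$ to an index attaining the minimum in (6.4). This defines a tree on $k$ vertices. Let $j\ne l$ and $|u|<d/k$. Following the tree shows that $s_j-s_l+u$ is at distance less than $d$ from a sum of at most $k-1$ elements of $B$. By (6.4), it is not in $B$. Hence $(*)$ gives $\varphi(s_j-s_l+u)=0$.

The Fourier transform of $\mu^*$ in (1.3) therefore equals $\varphi$ on $(-d/k,d/k)$. Thus $\mu^*$ is a probability measure, and $\mu^*(\{0\})\ge kp\ge1$. Consequently $\varphi=1$ near zero, so $\mu=\delta_0$. This contradicts $\varphi(s_1-s_0)=0$.

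We conclude that $B=A$, that is, $\tilde\mu=\mu$. Theorem 2.2(i) then gives $\tilde\nu=\nu$.

(ii) Fix $q\in(p,1/k)$ and $a=\min(1-kq,1/2)$. For $0\le\xi<1$, let $\mu^{(\xi)}$ put mass $F_q(z+\xi)$ at $z+\xi$, $z\in\mathbb Z$, and let

$$f_\xi(x)=F_a(x)\{1+\cos2\pi(x+\xi)\}.$$

Their Fourier transforms are, respectively,

$$\sum_{m\in\mathbb Z}e^{2\pi im\xi}F_q^{ft}(t-2\pi m)\qquad\text{and}\qquad\sum_{|m|\le1}2^{-|m|}e^{-2\pi im\xi}F_a^{ft}(t-2\pi m).$$

Both equal one at $t=0$. Insert them into (1.2) and expand, with index $m_0$ for $f_\xi$ and indices $m_1,\dots,m_k$ for the errors. A term can be nonzero only if $|m_0-\sum_{l\ge1}m_l|<a+kq\le1$. Then $m_0=\sum_{l\ge1}m_l$ and the phases cancel. So the law of the data does not depend on $\xi$.

For small $\xi$, we have $F_q(\xi)\ge p$, and hence $\mu^{(\xi)}\in\mathcal E(p)$. For $\xi>0$, the transforms of $f_\xi$ and $f_0$ agree near zero but differ at $2\pi$. These densities are therefore not translates of each other. Rescale as in the proof of Theorem 2.2(ii). $\square$

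**Proof of Theorem 4.2.** Choose $\delta\in(0,1)$ and $c_1\in(0,1/2]$ with $kp\cos^2(2c_1)>1+(k-1)\delta$. Put

$$I=[-2T,2T],\qquad A=\{s:\ |s|\le4T,\ |\varphi(s)|\ge\delta\}.$$

By (6.1), we have the following property.

(P) Among any $k$ points of $I$, there are two whose difference $s$ satisfies $|\varphi(s)|>\delta$.

Below, constants $C$ depend only on $k$ and $p$. We may assume that $\zeta$ is smaller than any given such constant, since otherwise the assertion holds with $C_1$ large.

By (4.1), $\big||\tilde\varphi|^2-|\varphi|^2\big|\le\zeta$ on $[-4T,4T]$. Hence $\psi=\arg(\tilde\varphi/\varphi)$ is a continuous odd function from $A$ to the circle $\mathbb R/2\pi\mathbb Z$. Write $x\approx y$ if $x$ and $y$ are at distance at most $C\zeta$. Dividing (4.1) by $|\Pi(\tau)|$ gives

$$\sum_{l=1}^m\psi(\tau_l)\approx0\qquad\text{if }m\le k,\quad\tau_1,\dots,\tau_m\in A,\quad\sum_l\tau_l=0. \tag{6.5}$$

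Call a function $g$ *nearly continuous* if every point $s$ has a neighbourhood on which $g\approx g(s)$.

*Step 1: extension of $\psi$ to $I$.* Start with $s_0=0$. As long as the sets $\{s\in I:|\varphi(s-s_j)|>\delta\}$, $j\le m$, do not cover $I$, take as $s_{m+1}$ a boundary point of their union relative to $I$. Then $\max_{j\le m}|\varphi(s_{m+1}-s_j)|=\delta$.

By (P), the process ends with at most $k-1$ points. They are joined by a tree with at most $k-2$ edges, whose increments lie in $A$. The closed sets $I_j=I\cap(s_j+A)$ cover $I$.

For $s\in I_j$, let $\Psi_j(s)$ be the sum of $\psi$ over the increments of the tree path from $0$ to $s_j$, plus $\psi(s-s_j)$. This function is continuous on $I_j$. If $s\in I_j\cap I_l$, then $\Psi_j(s)-\Psi_l(s)$ is a sum of $\psi$ along a closed path with at most $k$ steps. So $\Psi_j(s)\approx\Psi_l(s)$ by (6.5).

Put $\Psi(s)=\Psi_{j(s)}(s)$, where $j(s)$ is the smallest index with $s\in I_j$. Then $\Psi$ is nearly continuous on $I$, and $\Psi=\psi$ on $A\cap I$.

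*Step 2: $\Psi$ is nearly additive.* Fix $w\in I$, and consider $g(s)=\Psi(s+w)-\Psi(s)$ on the interval $I\cap(I-w)$. Call $(j(s),j(s+w))$ the type of $s$. If $s$ and $s'$ have the same type and $s-s'\in A$, then (6.5) with $m=3$ gives

$$\Psi(s)-\Psi(s')\approx\psi(s-s')\approx\Psi(s+w)-\Psi(s'+w).$$

Thus $g(s)\approx g(s')$.

Within each type, take a maximal set of points whose pairwise differences lie outside $A$. By (P), it has at most $k-1$ elements. Every point of that type differs from one of them by an element of $A$. So the range of $g$ is covered by at most $(k-1)^3$ arcs of length $C\zeta$.

Enlarge each arc by a sufficiently large multiple of $\zeta$. Since $g$ is nearly continuous, the component of the union of these arcs that contains $g(s)$ is locally constant in $s$, hence constant. Every component has diameter at most $C\zeta$. Therefore $g(s)\approx g(0)$, that is,

$$\Psi(s+w)\approx\Psi(s)+\Psi(w)\qquad(s,w,s+w\in I). \tag{6.6}$$

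*Step 3: $\Psi$ is nearly linear.* By compactness, $I$ is a finite union of consecutive closed intervals, on each of which $\Psi$ stays in an arc of length $C\zeta$. Lifting successively gives a bounded, nearly continuous $\Psi^*:I\to\mathbb R$ with $\Psi^*(0)=0$ and $\Psi^*=\Psi$ modulo $2\pi$.

By (6.6), $\Psi^*(s+w)-\Psi^*(s)-\Psi^*(w)$ is within $C\zeta$ of a multiple of $2\pi$. That multiple is locally constant in $s$ and is zero at $s=0$. So (6.6) holds for $\Psi^*$ on the real line.

We now use a doubling argument as in Hyers (1941). Let $c=\Psi^*(2T)/(2T)$, $\omega(s)=\Psi^*(s)-cs$, and $\Omega=\sup_{[0,2T]}|\omega|<\infty$. For $0\le s\le T$, we have $2|\omega(s)|\le|\omega(2s)|+C\zeta$. For $T<s\le2T$, we have $|\omega(s)|\le|\omega(2T-s)|+C\zeta$, because $\omega(2T)=0$. Hence $\Omega\le\Omega/2+C\zeta$. It follows that

$$|\tilde\varphi(s)-e^{ics}\varphi(s)|\le C\zeta\qquad(s\in A\cap I). \tag{6.7}$$

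*Step 4: the remaining frequencies.* Carry out the construction of Step 1 on $[-T,T]$. It writes every $t\in[-T,T]$ as $\tau_1+\dots+\tau_{k-1}$ with $\tau_l\in A\cap I$. Apply (4.1) to $(t,-\tau_1,\dots,-\tau_{k-1})$, use (6.7) for the last $k-1$ factors, and divide by $\prod_l|\varphi(\tau_l)|\ge\delta^{k-1}$. This gives the assertion. $\square$

**Proof of Theorem 4.3.** Let $\widehat\Phi_\varepsilon$ be the empirical characteristic function of the $n$ error vectors, and put

$$Z=\sup_{\tau\in[-8T,8T]^k}|\widehat\Phi_\varepsilon(\tau)-\Pi(\tau)|.$$

Take a grid of mesh $n^{-1/\kappa}$ in this cube. Its cardinality is polynomial in $n$. By Hoeffding's inequality, the maximum over the grid has second moment at most $Cn^{-1}\log n$. The discretization error is at most 4. Since $|e^{ix}-1|\le2|x|^\kappa$, its mean is at most $4kM/n$. Hence $\mathbb EZ^2\le Cn^{-1}\log n$.

On the hyperplane $\sum_l\tau_l=0$, we have $\widehat\Phi=\widehat\Phi_\varepsilon$. So $\widehat\varphi$ and $\widehat\tau$ depend only on the errors. The candidate laws approximate $\varphi$ uniformly on compact sets. Therefore $|\widehat\Pi-\Pi|\le\zeta:=2Z+1/n$ on the part of the hyperplane inside the cube.

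Condition on the errors. Theorem 4.2, with $2T$ in place of $T$, provides $c$ such that

$$|\widehat\Pi(\tau)-e^{ict}\Pi(\tau)|\le kC_1\zeta \tag{6.8}$$

for every splitting $\tau\in[-2T,2T]^k$ of $t$.

If $\widehat\tau$ exists, then $\widehat\Phi(\widehat\tau)$ has conditional mean $\varphi_X(t)\widehat\Phi_\varepsilon(\widehat\tau)$ and conditional variance at most $1/n$. Together with (6.8), this gives

$$\mathbb E\big\{|\widehat\varphi_X(t)-e^{-ict}\varphi_X(t)|^2\ \big|\ \text{errors}\big\}\le\frac Cn+C\zeta^2|\varphi_X(t)|^2. \tag{6.9}$$

Theorem 2.1 with $\eta=1/2$ supplies a splitting in $[-2T,2T]^k$ with $|\Pi|\ge32^{-k}$. So if $\widehat\tau$ does not exist, then (6.8) forces $kC_1\zeta\ge32^{-k}/2$, and (6.9) holds in this case too.

Integrate (6.9) over $[-T,T]$, add the truncation bias, and take expectations. The risk is at most

$$C\,(T/n+n^{-1}\log n+T^{-2\beta})\le C\,(n^{-r}+h^{2\beta}). \qquad\square$$

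**Proof of Lemma 5.1.** Put $\lambda=u/\pi$. The entire function $F_a$ is the square of $a^{-1/2}\int_{-a/2}^{a/2}e^{2\pi i\xi z}d\xi$. The identities of Plancherel and Parseval give, for real $x$,

$$\int|F_a(w+i\lambda)|dw=\sigma(2au),\qquad\sum_{m\in\mathbb Z}|F_p(m-x-i\lambda)|=\sigma(2pu). \tag{6.10}$$

The second identity uses $p\le1$.

The function $G(z)=F_a(z+v)\prod_lF_p(y_l-z)$ is entire, real on the real axis, and $O(|z|^{-2})$ in horizontal strips. Apply the residue theorem to $\pi G(z)/\sin(\pi z)$ in the strip $|\operatorname{Im}z|\le\lambda$. On its boundary, $|\sin\pi z|\ge\sinh u$. Hence

$$|S_1(v,y)|\le\frac1{\sinh u}\int|G(x+i\lambda)|dx .$$

Sum over $y$ and use (6.10). $\square$

**Proof of Theorem 5.1.** Part (i) follows from Theorem 2.2(ii). For the other parts, fix $a_0=a_0(\beta,L)\le1/2$ such that $F_a\in\mathcal S(\beta,L/4)$ for all $a\le a_0$.

For (ii) and (iii), put $\Gamma(u)=\sigma(2pu)^k/\sigma(u)$. We first show that, for every $u>0$,

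$$\liminf_{n\to\infty}n^rR_n(k,p,0)\ge c\,\Gamma(u)^{-r}, \tag{6.11}$$

with $c=c(\beta,L)>0$. Take the error law $\mu_p$ and $a=a_0/(1+u)$. Let $H\ne0$ be a $C^\infty$ function supported in $(0,1)$, with $|H|\le1$. For $\omega\in\{-1,1\}^J$, $z\in\mathbb Z$, and $v\in[0,1)$, define

$$f_\omega(z+v)=F_a(z+v)\Big\{1+\gamma(-1)^z\sum_{j=1}^J\omega_jH(Jv-j+1)\Big\},\qquad0<\gamma\le\frac12 .$$

Since $a\le1/2$, Poisson summation gives

$$\sum_zF_a(z+v)=1,\qquad\sum_z(-1)^zF_a(z+v)=0,\qquad\sum_zF_a(z+v)^2=\frac{2a}3 .$$

In particular, $f_\omega$ is a density.

By Leibniz's rule, $\|(f_\omega-F_a)^{(m)}\|^2\le C_m\gamma^2aJ^{2m}$ for every integer $m\ge0$. Hölder's inequality in the Fourier domain then bounds the Sobolev integral of $f_\omega-F_a$ by $C\gamma^2aJ^{2\beta}$. We take

$$J=\big\lceil\{n\Gamma(u)\}^{1/(2\beta+1)}\big\rceil,\qquad\gamma^2a=c_2J^{-2\beta},$$

with $c_2=c_2(\beta,L)$ small. For large $n$, we have $\gamma\le1/2$ and $f_\omega\in\mathcal S(\beta,L)$.

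One observation is equivalent to its common fractional part $v$ and its vector $y$ of integer parts. Their joint density is

$$S_0(v,y)+\gamma S_1(v,y)\sum_j\omega_jH(Jv-j+1).$$

Since $|S_1|\le S_0$, this density is at least $S_0/2$. If $\omega$ and $\omega'$ differ in one coordinate, the $\chi^2$-divergence for one observation is therefore at most $8\gamma^2\Delta/J$, where $\Delta=\sup_v\sum_y|S_1(v,y)|$.

We have $\Delta/a\le C\,\Gamma(u)$ with $C=C(\beta,L)$. For $u\ge1$ this follows from Lemma 5.1, since $2au\le1$. For $u<1$ it follows from $\Delta\le1$ and $\Gamma(u)\ge1/\sigma(1)$. So the divergence is at most $C/n$, and that of the whole sample is bounded by a constant depending only on $\beta$ and $L$.

Different coordinates of $\omega$ act on disjoint sets. Changing one of them moves $f_\omega$ by the squared distance $8\gamma^2a\|H\|^2/(3J)$. Assouad's lemma (Tsybakov (2009, Theorem 2.12)) states that, if neighbouring $\chi^2$-divergences are at most $K$, every estimator of $\omega$ has maximal expected Hamming loss at least $Je^{-K}/4$. The risk is thus at least a constant times $\gamma^2a=c_2J^{-2\beta}$, which proves (6.11).

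It remains to choose $u$. We have $\sigma(x)\le e^x/(2x)$ for $x>0$, and $\sigma(u)\ge e^u/(4u)$ for $u\ge1$. Hence

$$\Gamma(u)\le4u\,e^{(2kp-1)u}(4pu)^{-k}\qquad(u\ge1). \tag{6.12}$$

If $2kp=1$, this tends to zero as $u\to\infty$, because $k\ge2$. This proves (ii).

For (iii), put $\theta_0=e^{-8}$. If $\theta\le\theta_0$, then $2kp-1\le2\theta$. Taking $u=k/\theta$ in (6.12), and using $k-1\ge k/2$, gives

$$\Gamma(u)\le\frac{4k}\theta\,e^{2k}\Big(\frac\theta2\Big)^k\le4\big(e^2\sqrt\theta\big)^k\le4\,\theta^{k/4}\le4\,\theta^{1/(8p)}.$$

If $\theta>\theta_0$, use $\sigma(x)\le e^{x^2/6}$ and $1/\sigma(u)\le Ce^{-u/2}$. Since $\log(1/\theta)\le1/(2kp\theta_0)$, the choice $u=3/(8kp^2)$ gives

$$\Gamma(u)\le C\exp\Big(-\frac3{32kp^2}\Big)\le C\,\theta^{3\theta_0/(16p)}.$$

In both cases, (6.11) yields (iii) with $c_0=3\theta_0/16$.

For (iv), let $h>0$. Choose $a_p$ with $\int_{-1}^1F_{a_p}\ge p$, and let the error have density $F_{a_p/h}$. Its law lies in $\mathcal E(p,h)$, and $\rho_k(t)=0$ for $|t|\ge2\pi ka_p/h$. Put $W=2\pi(ka_p/h+a_0)$ and $\gamma=c(1+W)^{-\beta}$, with $c$ small. The densities $F_{a_0}(x)(1\pm\gamma\cos Wx)$ belong to $\mathcal S(\beta,L)$ and give the same law of the data. Their squared distance is $4\gamma^2a_0/3$, which is at least a constant times $h^{2\beta}$. $\square$

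**Proof of Theorem 5.2.** Let $f_0$ be the density in the statement, and let $W$ be large. Take the error law $\mu_p$ rescaled to the lattice $W^{-1}\mathbb Z$. For small $c$, the densities

$$f_\pm(x)=f_0(x)\{1\pm cW^{-\beta}\sin(\pi Wx)\}$$

belong to $\mathcal S(\beta,L)$, and $\|f_+-f_-\|^2\asymp W^{-2\beta}$.

Let $a=1/2-kp$. Let $K$ be a Schwartz function whose Fourier transform equals one near zero and is supported in $[-2\pi a,2\pi a]$. Put $g=f_0*\{WK(W\cdot)\}$. All moments of $K$ of positive order vanish, so $\int|f_0-g|=O(W^{-N})$ for every $N$.

By (1.2) and the rescaled form of (6.3), the function $g(x)\sin(\pi Wx)$ contributes nothing to the law of the data. The total variation distance between the two samples is therefore $O(nW^{-N})$. With $W=n^{\xi/(4\beta)}$ and $N$ large, it tends to zero. The two-point bound gives $R_n^*\ge c'n^{-\xi/2}$ for large $n$. $\square$
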